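# Freezing the Urn: A Short Proof of Regularized Regret Lower Bounds in Online Learning and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kim, Yun and Yun (2026) proved that linear adversarial rewards force logarithmic regularized regret for every fixed regularizer in a broad class. Their proof passes through Bregman duality on a quotient space, a Bayesian estimation problem, and the matrix van Trees inequality. We prove their full-information theorem without these tools, for all parameter values and with slightly better constants. The adversary runs one Pólya urn per arm and ***freezes*** an arm whose running mean drifts too far. The regret then telescopes into one-step Jensen gaps, and the only probability estimate is Chebyshev's inequality. We also recover their bandit theorem with its exact constants. That extension keeps their prior, but needs only a one-dimensional integration by parts.

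## 1 Introduction

Consider a learner with $K\ge2$ actions whose policy $\pi$ lies in the probability simplex $\Pi$. Under a reward vector $r$, the policy is worth $J_\eta(\pi;r):=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$, where the regularizer $\psi$ and the parameter $\eta>0$ are known. An oblivious adversary fixes $r_1,\dots,r_T$, and round $t$ runs as follows:

1. The learner selects $\pi_t\in\Pi$ and draws an arm $i_t\sim\pi_t$.
2. It is credited $J_\eta(\pi_t;r_t)$.
3. It sees $r_t$ (full information, FI) or only $r_{t,i_t}$ (bandit feedback, B).

The ***regularized regret*** and its ***$\psi$-minimax value*** are

$$\mathrm{Reg}:=\max_{\pi\in\Pi}\sum_{t=1}^TJ_\eta(\pi;r_t)-\sum_{t=1}^TJ_\eta(\pi_t;r_t),\qquad \mathfrak R_\eta(T;\psi):=\inf_{\text{learner}}\ \sup_{r_1,\dots,r_T\in[-R,R]^K}\mathbb E[\mathrm{Reg}].$$

A superscript FI or B indicates the feedback.

**Known results and gaps.** Logarithmic upper bounds for strongly convex $\psi$ under full information are classical (Duchi et al., 2010). Earlier lower bounds treat particular geometries. For quadratic loss, Abernethy et al. (2009), following Takimoto and Warmuth (2000), use an adversary whose conditional mean is a shrunken sample mean. Huang et al. (2017) use a Beta–Bernoulli sequence, which is a Pólya urn, for linear losses on an ellipse. Ji et al. (2026) treat stochastic KL-regularized bandits.

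Lee et al. (2026, Theorems 3.1 and 4.1) obtain lower bounds for each regularizer in a general class, with explicit dependence on $K$ and $\eta$. The difficulty is that the curvature of the problem is controlled only in a small box of mean rewards, whereas the rewards must have variance of order $R^2$. An ordinary urn can leave the box. Lee et al. instead put a smooth prior on the box and bound the resulting estimation error through Fisher information. This raises our question:

*Can the lower bound be proved directly, without solving an estimation problem?*

**Contributions.** Under full information, it can.

- **Full-info.** We prove the main theorem of Lee et al. with a frozen urn (**Theorem 3.1**). Freezing confines all $K$ running means to the box and preserves the identity that makes the regret telescope.
- **Geometry.** Only the second derivatives along coordinate axes are needed. One differentiation of the optimality conditions controls them throughout the box (**Lemma 2.1**).
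- **Bandit.** The same lemma reduces the bandit argument of Lee et al. to a scalar calculation (**Theorem 4.1**).

Each theorem also has a square-root clause, proved in Appendix A by the standard hidden-arm argument. We do not revisit the separate FTRL upper bounds of Lee et al., and we use none of their results in our proofs.

## 2 Preliminaries

**Assumptions.** We adopt the hypotheses of Lee et al. Their relative strong convexity and smoothness conditions follow from Assumption 3, so we do not list them separately.

**Assumption 1** (Bounded Rewards). *Every $r_t$ lies in $[-R,R]^K$, where $R>0$.*

**Assumption 2** (Legendre). *The convex function $\psi:\Pi\to\mathbb R\cup\{+\infty\}$ is lower-semicontinuous. It is finite and strictly convex on $\mathrm{relint}(\Pi)$, and essentially smooth relative to the affine hull of $\Pi$.*

**Assumption 3** (Separability and Curvature). *There are $p\ge1$ and $0<c_\psi\le C_\psi$ such that $\psi(\pi)=\sum_i\phi_i(\pi_i)$, with $\phi_i\in C^2((0,1))$ and $c_\psi x^{-p}\le\phi_i''(x)\le C_\psi x^{-p}$.*

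**Effective Dimensions.** Let $\psi^*(u):=\max_{\pi\in\Pi}\{\langle u,\pi\rangle-\psi(\pi)\}$. A closed, essentially smooth convex function has no subgradient on the boundary of its domain (Rockafellar, 1970, Theorem 26.1). The maximizer is therefore interior, and it is unique by strict convexity. Let $\Pi_{U,\psi}$ be the set of these maximizers as $u$ ranges over $[-U,U]^K$. Put

$$\ell_i(\pi):=\pi_i^p-\frac{\pi_i^{2p}}{\sum_j\pi_j^p}=\Big(\frac1{\pi_i^p}+\frac1{\sum_{j\ne i}\pi_j^p}\Big)^{-1}.$$

These are the diagonal entries of the matrix $L_p(\pi)$ of Lee et al., so their ***effective dimensions*** are

$$D_{\rm FI}(U;\psi):=\max_{\pi\in\Pi_{U,\psi}}\sum_i\ell_i(\pi),\qquad D_{\rm B}(U;\psi):=\max_{\pi\in\Pi_{U,\psi}}\Big(\sum_i\sqrt{\ell_i(\pi)}\Big)^2.$$

The theorems also involve

$$\Lambda:=\max\{1,(\eta R/4)^2\},\qquad F_\psi(x):=\frac1K\sum_i\{\psi^*(xe_i)-\psi^*(0)\}.$$

We write $\varpi=3.14\ldots$, reserving $\pi$ for policies.

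**Value Function.** Since $J_\eta(\pi;Rr)=R\,J_{\eta R}(\pi;r)$, it suffices to prove both theorems for $R=1$. We assume this in all proofs. Define the convex function

$$\Phi(w):=\max_{\pi\in\Pi}J_\eta(\pi;w)=\eta^{-1}\psi^*(\eta w),$$

and call the maximizer $q(w)$. The best policy in hindsight earns $T\Phi(\bar r)$, where $\bar r:=T^{-1}\sum_tr_t$.

We fix a learner and collect all its randomness, including arm sampling, in a seed. It suffices to bound its expected regret against a random reward sequence that is independent of the seed. Let $\mathcal H_{t-1}$ consist of the seed and the observations before round $t$. As $\mathcal H_{t-1}$ determines $\pi_t$ and $J_\eta$ is affine in $r$,

$$\mathbb E\,J_\eta(\pi_t;r_t)\le\mathbb E\,\Phi\big(\mathbb E[r_t\mid\mathcal H_{t-1}]\big).\tag{1}$$

The left side may be $-\infty$, which causes no difficulty.

**Local Geometry.** Fix an anchor $w^\circ\in[-\frac12,\frac12]^K$. As it varies, $\pi^\circ:=q(w^\circ)$ ranges over $\Pi_{\eta/2,\psi}$. Set

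$$\Delta:=\min\{\tfrac14,\tfrac1\eta\},\qquad \mathcal B:=w^\circ+[-\Delta,\Delta]^K,\qquad \ell_i:=\ell_i(\pi^\circ),\qquad \kappa:=\frac{\eta\,e^{-2p/c_\psi}}{C_\psi}.$$

Then $\mathcal B\subset[-\frac34,\frac34]^K$ and $\Delta^{-2}=16\Lambda$.

**Lemma 2.1** (Jensen Gap). *If a random vector $X\in\mathcal B$ has independent coordinates, then*

$$\mathbb E\,\Phi(X)-\Phi(\mathbb EX)\ge\frac\kappa2\sum_i\ell_i\operatorname{Var}(X_i).$$

*Proof.* The policy $q=q(w)$ is characterized by $\phi_j'(q_j)+\lambda=\eta w_j$ and $\sum_jq_j=1$, with a multiplier $\lambda$. Write $b_j:=1/\phi_j''(q_j)$. When $w$ moves in direction $v$, the linearized equations have the unique solution $\dot\lambda=\eta\bar v$ and

$$\dot q_j=\eta\,b_j(v_j-\bar v),\qquad\bar v:=\frac{\sum_kb_kv_k}{\sum_kb_k}.\tag{2}$$

By the implicit function theorem, $q$ is $C^1$ with derivative (2). The chain rule gives $\nabla\Phi=q$.

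We use (2) twice. First, $b_j\le q_j^p/c_\psi\le q_j/c_\psi$, so $|\dot q_j|/q_j\le2\eta\|v\|_\infty/c_\psi$. Integrating from $w^\circ$ to $w\in\mathcal B$ and using $\eta\Delta\le1$ gives $q_j\ge e^{-2/c_\psi}\pi_j^\circ$. Hence $\eta b_j\ge\eta q_j^p/C_\psi\ge\kappa(\pi_j^\circ)^p$ on $\mathcal B$.

Second, taking $v=e_i$ gives

$$\partial_i^2\Phi=\Big(\frac1{\eta b_i}+\frac1{\sum_{j\ne i}\eta b_j}\Big)^{-1}\ge\kappa\ell_i\quad\text{on }\mathcal B.$$

Thus $\Phi(w)-\frac\kappa2\sum_i\ell_iw_i^2$ is convex in each coordinate on $\mathcal B$. Apply Jensen's inequality to it one coordinate at a time. □

The box and this curvature estimate are due to Lee et al. (see their Lemmas A.2 and A.3). Formula (2) gives the parts of both lemmas that we need.

## 3 Regularized Regret under Full-Information Feedback

### 3.1 Minimax Lower Bound

**Theorem 3.1** (Regret Lower Bound, Full-Information). *Under Assumptions 1 to 3, all $T\ge1$ and $\eta>0$ satisfy*

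$$\mathfrak R_\eta^{\rm FI}(T;\psi)\ge\frac{e^{-2p/c_\psi}}{4C_\psi}\,\eta R^2D_{\rm FI}(\eta R/2;\psi)\log\Big(1+\frac T{65\Lambda}\Big).$$

*If also $T\ge\log K$ and $F_\psi(x)\ge7x/8$ at $x=\frac{\eta R}4\sqrt{(\log K)/T}$, then $\mathfrak R_\eta^{\rm FI}(T;\psi)\ge\frac R{32}\sqrt{T\log K}$.*

This implies Theorem 3.1 of Lee et al., which has $7/32$ in place of $1/4$ and $7\varpi^2\approx69.1$ in place of $65$.

*Proof.* We prove the logarithmic bound here and the square-root bound in Appendix A.

**Step 1: The Frozen Urn.** Let $n:=4/\Delta^2=64\Lambda$. Track the running mean with $n$ fictitious rounds at the anchor: $m_0:=w^\circ$ and

$$m_t:=\frac{nw^\circ+r_1+\dots+r_t}{n+t}=m_{t-1}+\frac{r_t-m_{t-1}}{n+t}.\tag{3}$$

Given the earlier rewards, generate the coordinates of $r_t$ independently:

- If $|m_{t-1,i}-w_i^\circ|\le\frac89\Delta$, let $r_{t,i}\in\{-1,1\}$ have mean $m_{t-1,i}$.
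- Otherwise arm $i$ is ***frozen***, and $r_{t,i}:=m_{t-1,i}$.

A frozen coordinate of $m_t$ does not move. Any other coordinate moves by at most $\frac7{4n}=\frac7{16}\Delta^2\le\frac7{64}\Delta<\frac19\Delta$. By induction, $m_t\in\mathcal B$ for all $t$.

In both cases $r_t$ has conditional mean $m_{t-1}$, so $(m_t)$ is a martingale. The construction ignores the learner and is therefore oblivious.

**Step 2: Telescoping.** By (3), $m_T$ is a convex combination of $m_0$ and $\bar r$, so $T\Phi(\bar r)\ge(n+T)\Phi(m_T)-n\Phi(m_0)$. Put $\sigma_{t,i}^2:=\mathbb E(r_{t,i}-m_{t-1,i})^2$. Using (1), and then Lemma 2.1 for $m_t$ conditionally on the past, we get

$$\begin{aligned}
\mathbb E[\mathrm{Reg}]&\ge\mathbb E\Big[(n+T)\Phi(m_T)-n\Phi(m_0)-\sum_{t=1}^T\Phi(m_{t-1})\Big]\\
&=\sum_{t=1}^T(n+t)\,\mathbb E\big[\Phi(m_t)-\Phi(m_{t-1})\big]
\ \ge\ \frac\kappa2\sum_{t=1}^T\sum_i\frac{\ell_i\,\sigma_{t,i}^2}{n+t}.
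\end{aligned}\tag{4}$$

**Step 3: Variance after Freezing.** Fix $i$ and let $\nu:=1-(w_i^\circ)^2\ge\frac34$. We have

$$\sigma_{t,i}^2=\mathbb E\,r_{t,i}^2-\mathbb E\,m_{t-1,i}^2=\nu-\mathbb E[1-r_{t,i}^2]-\operatorname{Var}(m_{t-1,i}).\tag{5}$$

In particular $\sigma_{t,i}^2\le\nu$. Martingale increments are orthogonal, so

$$\operatorname{Var}(m_{t-1,i})\le\sum_{s\ge1}\frac\nu{(n+s)^2}\le\frac\nu n\le\frac\nu{64}.$$

Unless arm $i$ is frozen, $r_{t,i}^2=1$. Chebyshev's inequality therefore gives

$$\mathbb E[1-r_{t,i}^2]\le\mathbb P\big(|m_{t-1,i}-w_i^\circ|>\tfrac89\Delta\big)\le\frac{\nu/n}{(8\Delta/9)^2}=\frac{81}{256}\nu.$$

By (5), $\sigma_{t,i}^2\ge\frac{171}{256}\nu>\frac12$. Substituting in (4),

$$\mathbb E[\mathrm{Reg}]\ge\frac\kappa4\Big(\sum_i\ell_i\Big)\log\Big(1+\frac T{n+1}\Big).$$

Use $n+1\le65\Lambda$ and maximize over the anchor. □

### 3.2 Discussions

**Role of Freezing.** Lemma 2.1 needs all $K$ coordinates in the box at once. For ordinary urns, a union bound would require $n$ of order $\Delta^{-2}\log K$, which would weaken the theorem. Freezing makes confinement certain, and its cost is paid arm by arm in expectation.

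It matters that a frozen arm *pays its current mean*. This keeps $m_t$ equal both to the conditional mean of the next reward and to a weighted average of the anchor and the realized rewards. The first property bounds the learner, and the second bounds the comparator.

**What Is Removed.** The proof has no hidden parameter. It therefore needs no prior, posterior or Fisher information. The reduction to estimation and the matrix van Trees inequality (Lemmas B.2 and B.1 of Lee et al.) give way to (4) and (5). Bregman duality and the quotient space are not used either.

**Origin of the Ingredients.** The urn is that of Eggenberger and Pólya (1923), and its use for lower bounds is credited in Section 1. Reading regret as a Jensen gap is due to Abernethy et al. (2009). The telescoping in (4) is a form of the follow-the-leader identity in Huang et al. (2017). Charikar et al. (2026) also telescope regularized cumulative losses in a one-dimensional lower bound. Our addition is the arm-by-arm freezing rule, which lets these devices prove the theorem from local curvature with no loss in $K$.

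## 4 Regularized Regret under Bandit Feedback

### 4.1 Minimax Lower Bound

**Theorem 4.1** (Regret Lower Bound, Bandit). *Under Assumptions 1 to 3, all $T\ge1$ and $\eta>0$ satisfy*

$$\mathfrak R_\eta^{\rm B}(T;\psi)\ge\frac{7e^{-2p/c_\psi}}{32C_\psi}\,\eta R^2D_{\rm B}(\eta R/2;\psi)\log\Big(1+\frac T{7\varpi^2K\Lambda}\Big).$$

*If also $T\ge K$ and $F_\psi(x)\ge7x/8$ at $x=\frac{\eta R}4\sqrt{K/T}$, then $\mathfrak R_\eta^{\rm B}(T;\psi)\ge\frac R{32}\sqrt{KT}$.*

*Proof.* The square-root bound is again in Appendix A.

**Step 1: A Product Posterior.** Let $\omega:=\varpi/(2\Delta)$. As in Lee et al., draw $w\in\mathcal B$ with independent coordinates of density $\Delta^{-1}\cos^2(\omega(x-w_i^\circ))$. Given $w$, let all $r_{t,i}$ be independent signs with means $w_i$.

Fix $t$. Given the seed, each pulled arm is a function of earlier observations, so the likelihood of the history is $\prod_{s<t}(1+r_{s,i_s}w_{i_s})/2$. Given $\mathcal H_{t-1}$, the $w_i$ are therefore still independent, with densities

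$$f_i(x)\propto\cos^2(\omega(x-w_i^\circ))\prod_{s<t:\,i_s=i}(1+r_{s,i}x),\qquad|x-w_i^\circ|\le\Delta.$$

Call their means $\widehat w_{t,i}$ and their variances $V_{t,i}$. The comparator $q(w)$ earns $\mathbb E\Phi(w)$ per round in expectation. By (1) and Lemma 2.1,

$$\mathbb E[\mathrm{Reg}]\ge\sum_{t=1}^T\mathbb E[\Phi(w)-\Phi(\widehat w_t)]\ge\frac\kappa2\sum_{t=1}^T\mathbb E\sum_i\ell_iV_{t,i}.\tag{6}$$

**Step 2: Integration by Parts.** Both $f_i$ and $f_i'$ vanish at the endpoints. With $Q_i:=\int(f_i')^2/f_i$, Cauchy–Schwarz gives

$$1=-\int(x-\widehat w_{t,i})f_i'(x)\,dx\le\sqrt{V_{t,i}Q_i}.\tag{7}$$

To evaluate $Q_i$, put

$$g_i(x):=-(\log f_i)''(x)=\frac{2\omega^2}{\cos^2(\omega(x-w_i^\circ))}+\sum_{s<t:\,i_s=i}\frac1{(1+r_{s,i}x)^2}.$$

Since $(f_i')^2/f_i=g_if_i+f_i''$ and $\int f_i''=0$, we have $\mathbb EQ_i=\mathbb E\,g_i(w_i)$.

The first term of $g_i(w_i)$ has mean $4\omega^2=16\varpi^2\Lambda$. Given $w$ and $\mathcal H_{s-1}$, the term contributed by round $s$ has mean $1/(1-w_{i_s}^2)\le\frac{16}7$. Each round contributes to exactly one arm, so

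$$\mathbb E\sum_iQ_i\le\tfrac{16}7(N+t-1),\qquad N:=7\varpi^2K\Lambda.$$

**Step 3: Summation.** By (7) and Cauchy–Schwarz,

$$\Big(\sum_i\sqrt{\ell_i}\Big)^2\le\Big(\mathbb E\sum_i\sqrt{\ell_iV_{t,i}}\sqrt{Q_i}\Big)^2\le\tfrac{16}7(N+t-1)\,\mathbb E\sum_i\ell_iV_{t,i}.$$

Insert this in (6), use $\sum_{t=1}^T(N+t-1)^{-1}\ge\log(1+T/N)$, and maximize over the anchor. □

### 4.2 Discussions

**Comparison with the Original Argument.** This proof shortens the argument of Lee et al. but keeps its Bayesian idea. Inequality (7) is the scalar inequality behind the van Trees bound (van Trees, 1968; Gill and Levit, 1995), applied to the posterior as in Bacharach et al. (2019). Because the posterior is an explicit product, we need neither information matrices nor score orthogonality under adaptive sampling. A one-dimensional passage from Jensen gaps to posterior variances, as in (6), also appears for binary proper losses in arXiv:2612.25866 (Appendix E).

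## 5 Instantiating the Lower Bounds

Negative Shannon entropy, negative $\alpha$-Tsallis entropy ($0<\alpha<1$) and Burg entropy have $p=1$, $2-\alpha$ and $2$, respectively. For each, the anchor $w^\circ=0$ gives the uniform policy and $\ell_i=(K-1)K^{-p-1}$. For $R=1$ and $\eta\le4$, the theorems give

$$\mathfrak R_\eta^{\rm FI}=\Omega\big(\eta K^{1-p}\log(1+T)\big),\qquad\mathfrak R_\eta^{\rm B}=\Omega\big(\eta K^{2-p}\log(1+T/K)\big),$$

with constants depending at most on $\alpha$. These are the rates of Lee et al.

## 6 Conclusion

The full-information logarithmic lower bound follows from one curvature estimate, a telescoping sum and Chebyshev's inequality. Freezing the urn supplies the localization that previously called for a smooth prior and an information inequality. Estimation enters only in the bandit bound, and only in one dimension.

## A Proof of Theorems 3.1 and 4.1: Square-Root Lower Bounds

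We run the hidden-arm argument (Auer et al., 2002) once for both feedback models, with the two testing estimates used by Lee et al. Recall that $R=1$. Let $\delta:=\frac14\sqrt{(\log K)/T}$ under full information and $\delta:=\frac14\sqrt{K/T}$ under bandit feedback. In each case the hypotheses say that $\delta\le\frac14$ and $F_\psi(\eta\delta)\ge\frac78\eta\delta$, and the claimed bound is $\delta T/8$.

**(i) Reduction to testing.** Draw an arm $I$ uniformly. Given $I$, let the rewards be independent signs with mean vector $\delta e_I$. The comparator $q(\delta e_I)$ earns

$$\mathbb E\,\Phi(\delta e_I)=\Phi(0)+F_\psi(\eta\delta)/\eta\ge\Phi(0)+\tfrac78\delta$$

per round in expectation. The learner earns $\mathbb E[J_\eta(\pi_t;0)+\delta\pi_{t,I}]\le\Phi(0)+\delta\,\mathbb E\pi_{t,I}$. With $Y:=T^{-1}\sum_t\pi_{t,I}\in[0,1]$, it follows that

$$\mathbb E[\mathrm{Reg}]\ge\delta T\big(\tfrac78-\mathbb EY\big).$$

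It remains to show $\mathbb EY\le\frac34$.

Let $P$ be the joint law of $I$, the seed and the observations. Let $P_0$ be their law when all signs are fair. Under $P_0$, the arm $I$ is independent of the interaction, so $\mathbb E_0Y=1/K$. The likelihood ratio is $Z:=dP/dP_0=\prod_t(1+\delta r_{t,I})$, with the product taken over the rounds in which arm $I$ is observed.

**(ii) Full information.** By Cauchy–Schwarz and $Y^2\le Y$,

$$(\mathbb EY)^2=(\mathbb E_0[ZY])^2\le\frac{\mathbb E_0Z^2}K=\frac{(1+\delta^2)^T}K\le K^{-15/16}\le2^{-15/16}<\frac9{16}.$$

**(iii) Bandit feedback.** Under $P_0$, arm $I$ is pulled $T/K$ times on average. Therefore

$$\mathrm{KL}(P_0\|P)=-\mathbb E_0\log Z=-\frac T{2K}\log(1-\delta^2)\le\frac{T\delta^2}K=\frac1{16}.$$

Pinsker's inequality states that $\mathrm{TV}(P_0,P)\le\sqrt{\mathrm{KL}(P_0\|P)/2}$ (Tsybakov, 2009, Lemma 2.5). Since $Y\in[0,1]$, it gives $\mathbb EY\le\frac1K+\frac1{\sqrt{32}}<\frac34$. □
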